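\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence Rates for Decomposable Submodular Function Minimization without Augmenting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Li and Milenkovic for decomposable submodular function minimization (DSFM) with incidence relations. These theorems rest on an error bound for products of base polytopes, previously obtained by analyzing a submodular flow algorithm. We derive the bound, with the same constant, by covering one interval of the real line with $N$ others. A single descent inequality then gives the rates of both alternating projections and parallel coordinate descent.
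\end{abstract}

\section{Introduction}

Let $[N]=\{1,\dots,N\}$. A function $F:2^{[N]}\to\RR$ is submodular when $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T\subseteq[N]$. Graph cuts, hypergraph cuts and many energies used in image segmentation are sums of submodular terms, each depending on a few elements. Minimizing such a sum is the problem
\begin{equation}\label{eq:dsfm}
\text{DSFM:}\qquad \min_{S\subseteq[N]}F(S),\qquad F=\sum_{r\in[R]}F_r,
\end{equation}
with every $F_r$ submodular. It has been attacked with flow techniques~\cite{kol,axi} and with convex optimization~\cite{sk,jbs}.

On the convex side, Nishihara, Jegelka and Jordan~\cite{njj} proved that alternating projections (AP) converge linearly, using angles between faces and Cheeger's inequality. Ene and Nguyen~\cite{en} carried this over to the random coordinate descent method (RCDM) and its accelerated version (ACDM). Ene, Nguyen and V\'egh~\cite{env} then found a sharper and simpler analysis by augmenting paths. Li and Milenkovic~\cite{lm} adapted both the methods and that analysis to the \emph{incidence relations}, which record the elements on which each $F_r$ depends. If $\|\mu\|_1$ is the total number of incidences, their version of AP, called IAP, needs $O(N\|\mu\|_1\log(1/\epsilon))$ rounds rather than $O(N^2R\log(1/\epsilon))$. They also proved a corresponding rate for parallel RCDM. These two results, Theorems~3.5 and~3.10 of~\cite{lm}, are our subject.

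The difficulty in both lies in an error bound: if a sum of bases of the $F_r$ is close to a base $z$ of $F$, then a small change of the summands makes their sum equal to $z$. The simplest earlier proof known to us is that of~\cite[Lemma~4.1]{env}. Its weighted form is~\cite[Lemma~3.1]{lm}, which is reused in~\cite{lhm}. That proof builds a graph of exchange capacities, uses the lattice of tight sets to find a path from a deficit to a surplus, and augments repeatedly. It relies on the analysis of Fujishige and Zhang~\cite{fz} for two further facts: simultaneous exchanges along a shortest path preserve feasibility, and the procedure terminates.

We replace this construction by the optimality condition of a penalized least-squares problem. The condition assigns an interval to each element of $[N]$. These intervals must cover the range of the scaled residual, and adding their lengths gives the bound. Submodularity enters only through Edmonds' greedy lemma, whose short proof we include. We also treat IAP as coordinate descent with all blocks selected, so that it needs no separate theory. Table~\ref{tab} compares the two routes. Nothing is lost in the hypotheses or the constants of either theorem. The earlier proof does give a combinatorial algorithm for finding the corrected summands, which ours does not, but the solvers never compute them.

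\begin{table}[h]
\centering
\begin{tabular}{|p{2.3cm}|p{6.2cm}|p{4.9cm}|}
\hline
 & Prior work~\cite{env,lm} & This work\\
\hline
Error bound & Exchange graph; existence, feasibility and termination of augmentations~\cite{fz} & Greedy lemma; covering of an interval\\
\hline
IAP & Best-approximation reformulation; two-case bound on a condition number; AP theorem of~\cite{njj} & One descent inequality, with all blocks selected\\
\hline
Parallel RCDM & Separate potential argument, following~\cite{nes,en} & The same descent inequality\\
\hline
\end{tabular}
\caption{What the two proofs use.}\label{tab}
\end{table}

Several ingredients are borrowed. Tight level sets underlie Fujishige's minimum-norm-base theorem~\cite{fuj} and the description of faces used in~\cite{njj}, and a gap between sorted coordinates is exploited in~\cite{cjk}. Controlling a distance through a multiplier is the usual approach to bounds of Hoffman's type~\cite{hof}, and producing the multiplier by a quadratic penalty is classical~\cite{mcs}. The descent inequality is a condensed form of the potential argument in~\cite{nes,en,lm}, written with the expected overapproximation of~\cite{rt,fr}. That AP is a projected gradient method is also well known. Our contribution is the covering argument and the resulting short proof.

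\section{Background, Notation and the Algorithms}

We normalize $F_r(\emptyset)=0$ and write $b(S)=\sum_{i\in S}b_i$ for $b\in\RR^N$. The base polytope of $F_r$ is
\[
\cB_r=\{b\in\RR^N:\ b(S)\le F_r(S)\text{ for all }S\subseteq[N],\ \ b([N])=F_r([N])\},
\]
and the base polytope $B(F)$ of $F$ is defined in the same way. We need one classical property of these sets. All proofs, including this one, are in the Supplement.

\begin{lemma}[Edmonds~\cite{edm}]\label{lem:greedy}
The polytope $\cB_r$ is nonempty. If $b$ maximizes $\ip{u}{\cdot}$ over $\cB_r$, then $b(T)=F_r(T)$ for every level set $T=\{i:u_i>t\}$, $t\in\RR$.
\end{lemma}

Let $\cB=\cB_1\times\dots\times\cB_R$, and let $Ay=\sum_r y_r$ for $y=(y_1,\dots,y_R)$. Adding the defining constraints shows that $A\cB\subseteq B(F)$. The algorithms solve
\begin{equation}\label{eq:dual}
\min_{y\in\cB}\ g(y),\qquad g(y)=\tfrac12\|Ay\|_2^2 .
\end{equation}
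If $z^*$ is the point of $A\cB$ nearest to the origin, the optimal value is $g^*=\frac12\|z^*\|_2^2$ and the optimal set is $\Xi=\{\xi\in\cB:A\xi=z^*\}$. The interest of~\eqref{eq:dual} is that $\{i:z_i^*<0\}$ solves~\eqref{eq:dsfm}; see~\cite{fuj,jbs}.

\subsection{Incidence Relations and Weighted Norms}

Our notation follows~\cite{lm}. Let $S_r$ consist of the elements $i$ with $F_r(S\cup\{i\})\ne F_r(S)$ for some $S$. Every $b\in\cB_r$ vanishes outside $S_r$, because $F_r([N])-F_r([N]\setminus\{i\})\le b_i\le F_r(\{i\})$. We therefore work in the space
\[
\mathcal H=\{h\in(\RR^N)^R:\ h_{r,i}=0\text{ whenever }i\notin S_r\}.
\]
For $C\subseteq[R]$ put $\mu_i^C=|\{r\in C:i\in S_r\}|$, and let $\mu=\mu^{[R]}$. We assume that all $\mu_i\ge1$, since deleting the other elements only improves the bounds. We also assume $N\ge2$, since otherwise $\cB$ is a point.

A \emph{weight} is a nonnegative array $\theta=(\theta_{r,i})$ with $\theta_{r,i}>0$ whenever $i\in S_r$. It gives $\mathcal H$ the inner product $\ip{h}{h'}_\theta=\sum_{r,i}\theta_{r,i}h_{r,i}h'_{r,i}$, with norm $\|\cdot\|_{2,\theta}$ and distance $d_\theta$. We set
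\[
\bar\theta_i=\max_{r:\,i\in S_r}\theta_{r,i},\qquad \|\theta\|_{1,\infty}=\sum_{i\in[N]}\bar\theta_i .
\]
For vectors in $\RR^N$ we write $\|b\|_{2,w}^2=\sum_iw_ib_i^2$. The product $\odot$ and the inverse $w^{-1}$ are taken entrywise.

\subsection{The Two Algorithms as One Update}

A distribution $P$ on subsets $C\subseteq[R]$ is \emph{$\alpha$-proper} if $\mathbb P(r\in C)=\alpha$ for every $r$. We allow any $\alpha\in(0,1]$. The associated weight is
\[
\theta^P_{r,i}=\EE[\mu_i^C\mid r\in C],
\]
which is at least $1$ for $i\in S_r$.

\medskip\noindent\textbf{The parallel RCDM algorithm.} Start from any $y^{(0)}\in\cB$. In each iteration draw a fresh $C\sim P$ and replace the current point $y$ by $y'$, where
\begin{equation}\label{eq:step}
y'_r=\argmin_{b\in\cB_r}\Big\{\ip{Ay}{b}+\tfrac12\|b-y_r\|_{2,\theta_r^P}^2\Big\}\quad(r\in C),\qquad y'_r=y_r\quad(r\notin C).
\end{equation}
After completing the square, this is the weighted projection step in Algorithm~1 of~\cite{lm}.

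\medskip\noindent\textbf{The IAP algorithm.} Given $y\in\cB$, form $a\in\mathcal H$ with $a_{r,i}=y_{r,i}-(Ay)_i/\mu_i$ for $i\in S_r$. Then let $y'_r$ be the projection of $a_r$ onto $\cB_r$ in the norm $\|\cdot\|_{2,\mu}$, for every $r$. On $\cB_r$, the function $\frac12\|b-a_r\|_{2,\mu}^2$ differs from $\ip{Ay}{b}+\frac12\|b-y_r\|_{2,\mu}^2$ by a constant. Hence IAP is exactly~\eqref{eq:step} with $C=[R]$, for which $\alpha=1$, $\theta_r^P=\mu$ and $\|\theta^P\|_{1,\infty}=\|\mu\|_1$. As in~\cite{lm}, this weight is denoted by $I(\mu)$.

\section{Convergence of DSFM Algorithms with Incidence Relations}

The analysis has two parts, one geometric and one algorithmic. The geometric part is the error bound stated as Lemma~3.1 in~\cite{lm}, for which Section~\ref{app:bound} gives the new proof.

\begin{lemma}\label{lem:bound}
For every weight $\theta$, every $y\in\cB$ and every $z\in B(F)$, some $\xi\in\cB$ satisfies $A\xi=z$ and
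\[
\|\xi-y\|_{2,\theta}\le\sqrt{\frac{\|\theta\|_{1,\infty}}{2}}\;\|Ay-z\|_1 .
\]
For positive $w\in\RR^N$, the last factor may be replaced by $\sqrt{\|w^{-1}\|_1}\,\|Ay-z\|_{2,w}$.
\end{lemma}

Now fix an $\alpha$-proper distribution $P$. We measure the error of $y\in\cB$ in three ways:
\[
G(y)=g(y)-g^*,\qquad Q(y)=\tfrac12\|Ay-z^*\|_2^2,\qquad D(y)=\tfrac12d_{\theta^P}^2(y,\Xi).
\]
Put $L=N\|\theta^P\|_{1,\infty}/2$, so that $L\ge N^2/2>1$. Then
\begin{equation}\label{eq:chain}
D(y)/L\ \le\ Q(y)\ \le\ G(y).
\end{equation}
The first inequality is Lemma~\ref{lem:bound} with $z=z^*$ and $w=(1,\dots,1)$. The second holds because $G(y)-Q(y)=\ip{z^*}{Ay-z^*}\ge0$, by the optimality of $z^*$.

The algorithmic part makes no use of submodularity.

\begin{lemma}\label{lem:descent}
For every $y\in\cB$, the update~\eqref{eq:step} satisfies
\[
\EE\big[G(y')+D(y')\big]\le G(y)+D(y)-\alpha\big(G(y)+Q(y)\big).
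\]
\end{lemma}

Each of the next two theorems follows by substituting~\eqref{eq:chain} into this inequality.

\subsection{The IAP Method}

\begin{theorem}[cf.\ {\cite[Theorem~3.5]{lm}}]\label{thm:iap}
From any $y^{(0)}\in\cB$, the IAP iterates satisfy
\[
d_{I(\mu)}^2(y^{(k)},\Xi)\le\Big(1-\frac{4}{N\|\mu\|_1+2}\Big)^{k}d_{I(\mu)}^2(y^{(0)},\Xi).
\]
In particular, $d_{I(\mu)}(y^{(k)},\Xi)\le\epsilon$ once $k\ge(N\|\mu\|_1/2+1)\log\big(d_{I(\mu)}(y^{(0)},\Xi)/\epsilon\big)$.
\end{theorem}

Thus $k$ iterations multiply the distance by at most $(1-1/(L+1))^k$. This is slightly smaller than the factor $2(1-1/(\sqrt L+1)^2)^k$ supplied by Lemmas~3.3 and~3.4 of~\cite{lm}.

\subsection{Sequential and Parallel Coordinate Descent Methods}

\begin{theorem}[{\cite[Theorem~3.10]{lm}}]\label{thm:rcdm}
For any $\alpha$-proper distribution $P$ and any $y^{(0)}\in\cB$, the parallel RCDM iterates satisfy
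\begin{multline*}
\EE\Big[g(y^{(k)})-g^*+\tfrac12d_{\theta^P}^2(y^{(k)},\Xi)\Big]\\
\le\Big(1-\frac{4\alpha}{N\|\theta^P\|_{1,\infty}+2}\Big)^{k}\Big[g(y^{(0)})-g^*+\tfrac12d_{\theta^P}^2(y^{(0)},\Xi)\Big].
\end{multline*}
\end{theorem}

For example, let $R\ge2$ and let $C$ be a uniformly random $K$-subset of $[R]$, so that $\alpha=K/R$. Given $r\in C$, any other index belongs to $C$ with probability $\frac{K-1}{R-1}$. Hence $\theta^P_{r,i}=1+\frac{K-1}{R-1}(\mu_i-1)$ for $i\in S_r$, and
\[
2L=\frac{R-K}{R-1}N^2+\frac{K-1}{R-1}N\|\mu\|_1 .
\]
The resulting count of $O(L\frac RK\log\frac1\epsilon)$ iterations is the RCDM entry of~\cite[Table~1]{lm}. Taking $K=1$ gives the sequential bound $O(N^2R\log\frac1\epsilon)$.

The ACDM entry of that table, $O(\sqrt L\,\frac RK\log\frac1\epsilon)$, is obtained as in~\cite{en,lm}, by restarting the APPROX method of Fercoq and Richt\'arik~\cite{fr}. This corollary is the only place where we invoke an outside convergence theorem. The method and that theorem are stated in Section~\ref{app:acdm}.

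\begin{corollary}\label{cor:acdm}
If APPROX is restarted every $\big\lceil\frac2\alpha\sqrt{N\|\theta^P\|_{1,\infty}+2}\,\big\rceil$ iterations, then its output $y$ after $l$ runs satisfies $\EE[g(y)-g^*]\le2^{-l}\big(g(y^{(0)})-g^*\big)$.
\end{corollary}

\appendix
\begin{center}
{\Large\textbf{Supplement}}
\end{center}

\section{Proof of Lemma~\ref{lem:greedy}}

Relabel the elements so that $u_1\ge\dots\ge u_N$, and put $v_i=F_r([i])-F_r([i-1])$. For $i\in S$, submodularity gives $v_i\le F_r(S\cap[i])-F_r(S\cap[i-1])$. Summing over $i\in S$ yields $v(S)\le F_r(S)$. Also $v([i])=F_r([i])$ for all $i$, so $v\in\cB_r$. If $b$ is a maximizer, summation by parts gives
\[
0\ge\ip{u}{v-b}=\sum_{i<N}(u_i-u_{i+1})\big(F_r([i])-b([i])\big).
\]
The terms on the right are nonnegative, so all of them vanish. Every level set other than $\emptyset$ and $[N]$ is a set $[i]$ with $u_i>u_{i+1}$, and the claim follows. \qed

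\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

Fix $M>0$, and let $\xi$ minimize $\frac12\|\xi-y\|_{2,\theta}^2+\frac M2\|A\xi-z\|_2^2$ over $\cB$. Put
\[
h=\xi-y,\qquad x=M(z-A\xi),\qquad u_r=x-\theta_r\odot h_r,\qquad \omega=\max_ix_i-\min_ix_i .
\]
The gradient of the objective in block $r$ is $-u_r$, so
\begin{equation}\label{eq:opt}
\xi_r\ \text{maximizes}\ \ip{u_r}{\cdot}\ \text{over}\ \cB_r .
\end{equation}
The entries of $x$ sum to zero, as do those of $z-Ay$, because $z$, $A\xi$ and $Ay$ all lie in $B(F)$.

\medskip\noindent\textbf{The covering.} Let $J_i$ be the smallest closed interval containing $x_i,u_{1,i},\dots,u_{R,i}$. We claim that $J_1,\dots,J_N$ cover $[\min_ix_i,\max_ix_i]$.

Suppose that a point $t$ of this range lies in no $J_i$. For each $i$, the numbers $x_i,u_{1,i},\dots,u_{R,i}$ then lie strictly on the same side of $t$. So $T=\{i:x_i>t\}$ is a nonempty proper subset of $[N]$, and it is a level set of every $u_r$. By~\eqref{eq:opt} and Lemma~\ref{lem:greedy},
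\[
(A\xi)(T)=\sum_rF_r(T)=F(T)\ge z(T),
\]
that is, $x(T)\le0$. But every entry of $x$ inside $T$ exceeds every entry outside, so the mean of $x$ over $T$ exceeds its overall mean, which is zero. This contradiction proves the claim.

\medskip\noindent\textbf{The lengths.} Write $J_i=[x_i-p_i,\,x_i+q_i]$ with $p_i,q_i\ge0$. Each of $p_i$ and $-q_i$ is either zero or one of the numbers $\theta_{r,i}h_{r,i}$. If both are nonzero, they have opposite signs and so come from different $r$. Therefore
\[
|J_i|^2\le2(p_i^2+q_i^2)\le2\bar\theta_i\sum_r\theta_{r,i}h_{r,i}^2 .
\]
The covering and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:range}
\omega\le\sum_i|J_i|\le\sqrt{2\|\theta\|_{1,\infty}}\;\|h\|_{2,\theta}.
\end{equation}

\medskip\noindent\textbf{The distance.} Since $y_r\in\cB_r$, \eqref{eq:opt} implies $\ip{u_r}{h_r}\ge0$. Summing over $r$ and using $Ah=z-Ay-x/M$, we get
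\begin{equation}\label{eq:dist}
\|h\|_{2,\theta}^2\le\ip{x}{Ah}\le\ip{x}{z-Ay}\le\frac\omega2\,\|z-Ay\|_1 .
\end{equation}
For the last step, subtract the midpoint of the range of $x$ from each entry of $x$. This leaves the inner product unchanged, because the entries of $z-Ay$ sum to zero. Together, \eqref{eq:range} and~\eqref{eq:dist} show that, for every $M$,
\[
\|\xi-y\|_{2,\theta}\le\sqrt{\|\theta\|_{1,\infty}/2}\;\|Ay-z\|_1 .
\]

By~\eqref{eq:range}, $\omega$ is therefore bounded independently of $M$. As $x$ has mean zero, $\|A\xi-z\|_\infty=\|x\|_\infty/M\le\omega/M$, which tends to $0$ as $M\to\infty$. Any limit point of the minimizers in the compact set $\cB$ is thus the required point. The version with $w$ follows from the Cauchy--Schwarz inequality. \qed

\section{Proof of Lemma~\ref{lem:descent}}

Write $\theta=\theta^P$. For a fixed $h\in\mathcal H$, let $h_C$ agree with $h$ on the blocks in $C$ and vanish elsewhere. Then $\EE h_C=\alpha h$ and $\EE\|h_C\|_{2,\theta}^2=\alpha\|h\|_{2,\theta}^2$. The sum $(Ah_C)_i=\sum_{r\in C}h_{r,i}$ has at most $\mu_i^C$ nonzero terms, so the Cauchy--Schwarz inequality and the definition of $\theta^P$ give
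\begin{equation}\label{eq:eso}
\EE\|Ah_C\|_2^2\le\sum_{r,i}\EE\big[\mathbf 1_{r\in C}\,\mu_i^C\big]h_{r,i}^2=\alpha\|h\|_{2,\theta}^2 .
\end{equation}

Now let $y_r+h_r$ be the minimizer in~\eqref{eq:step} for \emph{every} $r\in[R]$. This $h$ does not depend on $C$, and $y'=y+h_C$. Let $\xi$ be the point of $\Xi$ nearest to $y$ in $\|\cdot\|_{2,\theta}$. Testing the optimality of each $y_r+h_r$ against $\xi_r$ and summing, we obtain
\begin{equation}\label{eq:vi}
\ip{Ay}{A(y+h-\xi)}+\ip{h}{y+h-\xi}_\theta\le0 .
\end{equation}
Bound $D(y')$ by $\frac12\|y+h_C-\xi\|_{2,\theta}^2$, and expand this square and $g(y+h_C)$. Applying~\eqref{eq:eso} and then~\eqref{eq:vi} gives
\begin{align*}
\EE\big[G(y')+D(y')\big]-G(y)-D(y)
&\le\alpha\Big(\ip{Ay}{Ah}+\ip{h}{y-\xi}_\theta+\|h\|_{2,\theta}^2\Big)\\
&\le-\alpha\ip{Ay}{Ay-z^*}.
\end{align*}
Finally, $\ip{Ay}{Ay-z^*}=G(y)+Q(y)$ by the definitions of $G$ and $Q$. \qed

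\section{Proofs of Theorems~\ref{thm:iap} and~\ref{thm:rcdm}}

For IAP we have $\alpha=1$, and Lemma~\ref{lem:descent} reads $G(y')+D(y')\le D(y)-Q(y)$. Applying~\eqref{eq:chain} on both sides gives
\[
(1+1/L)\,D(y')\le(1-1/L)\,D(y).
\]
So each iteration multiplies $D$ by at most $1-\frac2{L+1}$, where $L=N\|\mu\|_1/2$. This proves Theorem~\ref{thm:iap}.

For general $\alpha$, \eqref{eq:chain} and $L\ge1$ imply
\[
G+D\le G+LQ\le\tfrac{L+1}2\,(G+Q),
\]
the slack in the second inequality being $\frac{L-1}2(G-Q)$. Lemma~\ref{lem:descent} therefore yields
\[
\EE\big[G(y')+D(y')\big]\le\Big(1-\frac{2\alpha}{L+1}\Big)\big(G(y)+D(y)\big).
\]
Apply this conditionally at each iteration and substitute $L=N\|\theta^P\|_{1,\infty}/2$ to obtain Theorem~\ref{thm:rcdm}. \qed

\section{Proof of Corollary~\ref{cor:acdm}}\label{app:acdm}

For problem~\eqref{eq:dual}, a run of APPROX starts from $v^{(0)}=y^{(0)}\in\cB$ and $\lambda_0=\alpha$.\footnote{This is the initialization of~\cite{fr}. Algorithm~2 in the Supplement of~\cite{lm} has $\lambda_0=1$, with which the iterates can leave $\cB$ when $\alpha<1$. We make no claim about that variant.} Iteration $k$ draws a fresh $C\sim P$ and computes
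\begin{align*}
p&=(1-\lambda_k)y^{(k)}+\lambda_kv^{(k)},\\
v_r^{(k+1)}&=\argmin_{b\in\cB_r}\Big\{\ip{Ap}{b}+\frac{\lambda_k}{2\alpha}\|b-v_r^{(k)}\|_{2,\theta_r^P}^2\Big\}\quad(r\in C),\qquad v_r^{(k+1)}=v_r^{(k)}\quad(r\notin C),\\
y^{(k+1)}&=p+\frac{\lambda_k}{\alpha}\big(v^{(k+1)}-v^{(k)}\big),\qquad
\lambda_{k+1}=\tfrac12\Big(\sqrt{\lambda_k^4+4\lambda_k^2}-\lambda_k^2\Big).
\end{align*}
Lemma~2 and Theorem~3 of~\cite{fr}, with the indicator function of $\cB$ as regularizer, state the following. Suppose that the convex differentiable function $g$ satisfies
\[
\EE\,g(y+h_C)\le g(y)+\alpha\Big(\ip{\nabla g(y)}{h}+\tfrac12\|h\|_{2,\theta^P}^2\Big)\qquad\text{for all }y,h\in\mathcal H .
\]
Then, for every $k\ge1$, we have $y^{(k)}\in\cB$ and
\[
\EE\,G(y^{(k)})\le\frac{4}{((k-1)\alpha+2)^2}\Big((1-\alpha)G(y^{(0)})+D(y^{(0)})\Big).
\]
The hypothesis follows from~\eqref{eq:eso}. By~\eqref{eq:chain}, the right-hand side is at most $4(L+1)G(y^{(0)})/(k\alpha)^2$. This is at most $G(y^{(0)})/2$ when $k\alpha\ge\sqrt{8(L+1)}=2\sqrt{N\|\theta^P\|_{1,\infty}+2}$. Each run starts from the last iterate of the preceding one, so conditioning on the start of each run completes the proof. \qed

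\end{document}
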